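\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Stable linear diffusions for which the linear minimum variance filter diverges and the innovation estimator has maximal bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order-$\beta$ innovation estimators for partially observed diffusions aim to remove bias by approximating the Linear Minimum Variance (LMV) filter with increasing accuracy. It is shown here that an exact computation of that filter can still leave the largest possible bias. All the examples are linear equations with multiplicative noise and known initial state. They are nondegenerate, ergodic and exponentially stable in the moments up to any prescribed order. For a three-dimensional family, the innovation estimator converges almost surely to a point chosen in advance, whatever the true parameter, although the sample mean estimates that parameter at the usual rate. For a two-dimensional model, the exact LMV filter with the true coefficients tends to infinity exponentially fast with probability one. Such growth is impossible for stable linear models with additive noise or with all components observed. Finally, the largest growth exponent of the filter over stable linear models with two observed outputs and signal-to-noise ratio at most $\kappa$ is found to be $\frac12\ln\kappa+O(1)$ per observation as $\kappa\to\infty$.
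\end{abstract}

\section{Introduction}

When a diffusion process is observed partially and with noise, the likelihood of the data is seldom available. The innovation method (Ozaki 1994, Jimenez \& Ozaki 2006) replaces it by a Gaussian likelihood built from the predictions of a filter. The reference for these predictions is the Linear Minimum Variance (LMV) filter, which carries a mean and a variance along the state equation and corrects them with the Kalman formulas at each observation (Jimenez \& Ozaki 2002, Jimenez 2012b). Jimenez (2012a) proposed estimators based on order-$\beta$ approximations to this filter with stepsize $h$. Theorem 7 of that paper asserts that, for identifiable models, their asymptotic bias vanishes with $h$.

The question considered here is how much can be gained by reducing $h$. Linear state equations are the natural test. For them the LMV filter needs no moment closure, and the Local Linearization (LL) filters used in Jimenez (2012a) reproduce it exactly. Any error that remains belongs to the LMV filter itself.

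Some error is to be expected. In the literature on affine interest rate models it has long been remarked that a Kalman filter whose variance depends on the filtered state does not give the true conditional moments, so that the resulting estimator need not be consistent. Simulations there suggest that the effect is small (Duan \& Simonato 1999, de Jong 2000, Chen \& Scott 2003). Bias is also known for parameters estimated by augmenting the state of the extended Kalman filter (Ljung 1979). As for the filters, stability has been proved under an observable energy condition (Tong et al. 2016), under contraction of the error dynamics (Karvonen et al. 2020) and, for the mean-field ensemble Kalman filter, for detectable linear models with additive noise (Hoffmann et al. 2026). In the opposite direction, Gottwald \& Majda (2013) traced the blow-up of ensemble filters to numerical instability, and Kelly et al. (2015) proved blow-up with high probability for a finite ensemble and a specially designed nonlinear map. The last result is the closest one to the divergence theorems below, in which there is no ensemble, no numerical scheme and no nonlinear dynamics.

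Three results are obtained. They concern nondegenerate linear equations that start from a known point and whose moments up to an arbitrary fixed order $q$ are exponentially stable.
\begin{enumerate}
\item The exact LMV filter can diverge exponentially, with probability one, in dimension two (Theorem \ref{T1}). No smaller dimension is possible.
\item With $r$ outputs and signal-to-noise ratio $\kappa$, its growth exponent is at most $\frac12\ln(1+r+\kappa)$. For $r=2$ and large $\kappa$, this bound is attained up to an additive constant that depends only on $q$ (Theorems \ref{T2} and \ref{T3}).
\item The innovation estimator, and with it the LL estimator for every $h$, can converge to a prescribed point independent of the true parameter. It can also be confined to an arbitrarily small neighborhood of that point by a filter that stays bounded in mean square (Theorem \ref{T4}).
\end{enumerate}
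The three constructions share one mechanism. In a scalar model with a skewed stationary law, a certain weighted innovation has a nonzero mean. As a consequence, the filter attributes a drift to one of the driving Wiener processes. A slowly damped hidden component driven by that process accumulates the false drift.

Section 2 fixes the definitions, and Section 3 studies the scalar model. The growth of the filter is the subject of Section 4, and the estimator is treated in Section 5.

\section{Notation and preliminaries}

Consider the state space model
\begin{align}
d\mb x(t)&=(\mb{Ax}(t)+\mb a)dt+\sum_{i=1}^m(\mb B_i\mb x(t)+\mb b_i)dw^i(t),\qquad t\ge0,\label{SS1}\\
\mb z_k&=\mb{Cx}(k\delta)+\mb e_k,\qquad k=1,2,\ldots,\label{SS2}
\end{align}
with constant coefficients and nonrandom $\mb x(0)\in\mathbb R^d$. The $w^i$ are independent standard Wiener processes. The $\mb e_k\sim\mathcal N(0,\mb\Pi)$ are i.i.d. vectors in $\mathbb R^r$, independent of the $w^i$, and $\mb\Pi$ is positive definite. The noises are extended to negative times, and $\cF_k$ is the $\sigma$-algebra generated by them up to time $k\delta$.

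\begin{definition}
Let $q\ge2$. The model (\ref{SS1})-(\ref{SS2}) is called $q$-stable if its diffusion matrix is positive definite at every point and the fundamental matrix $\mb\Phi$ of the homogeneous equation satisfies $E|\mb\Phi(t)|^q\le Ke^{-ct}$ for some $K,c>0$.
\end{definition}

A $q$-stable model has $\sup_tE|\mb x(t)|^q<\infty$. Its solutions started at times $-n$ converge in $L^q$ to a stationary solution $\bar{\mb x}$, which is a function of the past noise and hence ergodic. The difference $\mb x(t)-\bar{\mb x}(t)=\mb\Phi(t)(\mb x(0)-\bar{\mb x}(0))$ decays exponentially in $L^q$, and so with probability one (w.p.1) along $t=k\delta$. Therefore, time averages of polynomials of degree at most $q$ in $(\mb x(k\delta),\mb e_k)$ converge w.p.1 to their stationary means. The signal-to-noise ratio is defined as
\[
\kappa=\tr(\mb\Pi^{-1}\mb C\operatorname{Var}(\bar{\mb x})\mb C\T).
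\]

\begin{definition}
(Jimenez \& Ozaki 2002, Jimenez 2012b) The LMV filter starts from $\mb y=\mb x(0)$, $\mb V=\mb 0$ and solves, between observations,
\begin{equation}
\dot{\mb y}=\mb{Ay}+\mb a,\qquad
\dot{\mb V}=\mb{AV}+\mb{VA}\T+\sum_{i=1}^m\left[\mb B_i\mb{VB}_i\T+(\mb B_i\mb y+\mb b_i)(\mb B_i\mb y+\mb b_i)\T\right].\label{pred}
\end{equation}
The predictions $\mb y_k^-,\mb V_k^-$ reached at time $k\delta$ are replaced by
\begin{equation}
\mb y_k=\mb y_k^-+\mb K_k\boldsymbol\nu_k,\qquad \mb V_k=\mb V_k^--\mb K_k\mb{CV}_k^-,\label{upd}
\end{equation}
where $\boldsymbol\nu_k=\mb z_k-\mb{Cy}_k^-$, $\mb\Sigma_k=\mb{CV}_k^-\mb C\T+\mb\Pi$ and $\mb K_k=\mb V_k^-\mb C\T\mb\Sigma_k^{-1}$.
\end{definition}

\begin{definition}
(Ozaki 1994, Jimenez 2012a) If (\ref{SS1}) depends continuously on a parameter $\theta$ in a compact set $\mathcal D$, the innovation estimator $\widehat\theta_M$ is any minimizer on $\mathcal D$ of
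\[
U_M(\theta)=\sum_{k=1}^{M-1}\left(\ln\det\mb\Sigma_k+\boldsymbol\nu_k\T\mb\Sigma_k^{-1}\boldsymbol\nu_k\right),
\]
where the LMV filter is run with the value $\theta$.
\end{definition}

For the model (\ref{SS1})-(\ref{SS2}), the order-$\beta$ LL filters coincide with (\ref{pred})-(\ref{upd}) for every $h$ (Jimenez 2012b, Section 4). Since (\ref{pred}) are the exact moment equations, the same recursion also gives the mean and variance of the Gaussian assumed density filter and of the mean-field ensemble Kalman filter. The results below therefore apply to all of them. The gain $\mb K_k$ depends on the data when the noise is multiplicative, so this filter should not be confused with the orthogonal projection of the state on the affine functions of the data.

In the examples, $\delta$ and a diagonal $\mb\Pi$ are chosen for convenience. They can be given any other positive values by changing the units of time and of the observed components.

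The following splitting property will be used. Suppose that the components form two groups such that $\mb A$ is block diagonal, each $w^i$ enters the equations of only one group, each output reads only one group, and $\mb\Pi$ is diagonal. Then (\ref{pred})-(\ref{upd}) keep $\mb V$ block diagonal, and each group is updated with its own outputs. This holds even if the diffusion coefficients of one group depend on the other.

For a sequence $u$, write $\|u\|=\limsup_n(n^{-1}\sum_{k\le n}|u_k|^2)^{1/2}$. This seminorm satisfies the Cauchy-Schwarz inequality, and $\|1_S\|^2$ is the upper density of a set $S$ of integers. Three elementary facts are needed.
\begin{itemize}
\item[(A)] If $|u_{k+1}|\le\lambda|u_k|+|f_k|$ with $0\le\lambda<1$, then $\|u\|\le\|f\|/(1-\lambda)$.
\item[(B)] If $T_k$ is adapted to a filtration $\mathcal G_k$ and bounded in $L^2$, then $\sum_{k\le n}(T_k-E(T_k|\mathcal G_{k-1}))=o(n)$ w.p.1.
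\item[(C)] If, given $\mathcal G$, the variable $Y$ is Gaussian with variance $\varsigma^2>0$, and $\tau$ is $\mathcal G$-measurable, then $P(|Y-\tau|\le\varsigma/t\,|\,\mathcal G)\le1/t$. Hence each conditional moment of $\ln(1+\varsigma/|Y-\tau|)$ is bounded by an absolute constant.
\end{itemize}
They follow from Young's convolution inequality, the strong law for martingales and the bound on the Gaussian density, respectively. The letter $K$ denotes nonrandom positive constants that may change from line to line. Relations involving $\|\cdot\|$ hold w.p.1.

\section{Innovations of a scalar model}

Since $q$-stability implies stability of every lower order, it is assumed in the proofs that $q\ge8$. Put $s=q^{-1/2}$. The first component and the first output of every example are
\begin{equation}
dx_1=-x_1dt+(1+sx_1)dw^1+dw^2,\quad x_1(0)=0,\qquad z_k=\xi_k+e_k,\label{X1}
\end{equation}
where $\xi_k=x_1(k\delta)$ and $e_k$ has variance $\Pi\le1$. This model is $q$-stable because $(q-1)s^2/2<1$. By the Ito formula, its stationary law has mean zero, and second and third moments
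\[
m_2=\frac{2}{2-s^2},\qquad m_3=\frac{2sm_2}{1-s^2}>0.
\]

Let $\delta\ge\ln4$, $F=e^{-\delta}$ and $G=e^{-(2-s^2)\delta}$, so that $G\le F\le1/4$. Given $\xi_{k-1}=x$, the variable $\xi_k$ has mean $Fx$ and variance
\[
v(x)=\int_0^\delta e^{-(2-s^2)(\delta-t)}\left[1+(1+sxe^{-t})^2\right]dt=v_0+v_1x+v_2x^2,
\]
where
\[
v_0=m_2(1-G),\qquad v_1=\frac{2s(F-G)}{1-s^2},\qquad v_2=G-F^2>0.
\]
In particular, $v\ge v_0/2\ge3/8$. The filter mean $\mu_k$ and variance $W_k$ of $x_1$ obey
\begin{equation}
\begin{gathered}
\Sigma_k=\Pi+GW_{k-1}+v(\mu_{k-1}),\qquad \nu_k=z_k-F\mu_{k-1},\qquad\eta_k=\nu_k/\Sigma_k,\\
\mu_k=z_k-\Pi\eta_k,\qquad W_k=\Pi-\Pi^2/\Sigma_k .
\end{gathered}\label{rec}
\end{equation}
Define also
\begin{equation}
\alpha_k=F\Pi/\Sigma_k\le1/4,\qquad g_1=1,\qquad g_{k+1}=1+\alpha_kg_k\in[1,2].\label{weights}
\end{equation}
The variables $\Sigma_k$ and $g_k$ are $\cF_{k-1}$-measurable. Since $(1+|x|)/v(x)$ is bounded,
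\begin{equation}
|\eta_k|\le K(1+|z_k|)\qquad\text{and}\qquad\alpha_k\le K\Pi,\label{eta}
\end{equation}
with $K$ independent of $\Pi$.

\subsection{Mean of the weighted innovation}

\begin{lemma}\label{L1}
There is $\delta\ge\ln4$ such that, for every sufficiently small $\Pi$, the sequence $(g_k,\eta_k)$ differs by $o(1)$, w.p.1, from a square integrable stationary ergodic sequence $(\bar g_k,\bar\eta_k)$ with $1\le\bar g_k\le2$ and
\[
b=E(\bar g_k\bar\eta_k)<0.
\]
\end{lemma}

\begin{proof}
Bars denote stationary versions. For a smooth function $\varphi$, put
\[
S(\varphi)=E\left(\varphi(\bar\xi_1)\frac{\bar\xi_1-F\bar\xi_0}{v(\bar\xi_0)}-\varphi'(\bar\xi_1)\right).
\]
For Gaussian transitions this would vanish, by the identity of Stein (1981). It is shown first that $S(\psi)<0$ for $\psi=1/v$ and large $\delta$.

The values of the conditional mean and variance give $S(1)=S(x)=0$ and
\[
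S(x^2)=E\left((\bar\xi_1-F\bar\xi_0)^3/v(\bar\xi_0)\right).
\]
As $\delta\to\infty$, the law of $\bar\xi_k$ does not change, $F\to0$, and $1/v(\bar\xi_0)\to1/m_2$ boundedly. Hence $S(x^2)\to m_3/m_2$. With $\ell(x)=v_1x+v_2x^2$,
\[
\psi=\frac1{v_0}-\frac{\ell}{v_0^2}+\frac{\ell^2}{v_0^2v}.
\]
Because $|\ell|\le v$, one has $|(\ell^2/v)'|\le3|\ell\ell'|/v$. Thus $|S(\ell^2/v)|\le K(v_1^2+v_2^2)$ uniformly in $\delta$. This is $o(v_2)$, since $v_1=O(F)$, $v_2\to0$ and $v_2/F^2=e^{s^2\delta}-1\to\infty$. Consequently,
\[
S(\psi)=-v_2\left(m_3/m_2^3+o(1)\right).
\]
Fix $\delta$ such that $S(\psi)<0$.

Next, (\ref{rec})-(\ref{weights}) define a map $\Psi_{z_k}:(\mu_{k-1},W_{k-1},g_k)\mapsto(\mu_k,W_k,g_{k+1})$ of $\mathbb R\times[0,\Pi]\times[1,2]$ into itself. The functions $1/v$, $x/v$ and $v'/v$ are bounded, so differentiation shows that $\Psi_z$ has Lipschitz constant at most $\Lambda(z)=K\Pi(1+|z|)$. It is also $1$-Lipschitz in $z$. For small $\Pi$, $E\ln\Lambda(\bar z_0)<0$.

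A stationary ergodic sequence of Lipschitz maps of a Polish space has a stationary ergodic orbit, which is a function of the present and past maps, whenever the logarithm of the Lipschitz constant has negative mean and both that constant and the displacement of one point have integrable $\ln^+$ (Bougerol 1993, Theorem 3.1). Applied to $\Psi_{\bar z_k}$, this gives $(\bar\mu_k,\bar W_k,\bar g_{k+1})$. Its distance $\Delta_k$ to $(\mu_k,W_k,g_{k+1})$ satisfies
\[
\Delta_k\le\Lambda(\bar z_k)\Delta_{k-1}+|z_k-\bar z_k|.
\]
The last term decays exponentially. By the ergodic theorem, $\prod_{j<i\le k}\Lambda(\bar z_i)=e^{-c(k-j)+o(k)}$ uniformly in $0\le j\le k$, with $c>0$. Hence $\Delta_k\to0$. Since $\eta_k=(z_k-\mu_k)/\Pi$, also $\eta_k-\bar\eta_k\to0$. Square integrability follows from (\ref{eta}).

It remains to compute $b$, and the bars are now omitted. From $E(\nu_{k+1}|\cF_k)=F(\xi_k-\mu_k)=F(\Pi\eta_k-e_k)$,
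\[
b=F\,E\left(\frac{g_{k+1}}{\Sigma_{k+1}}(\Pi\eta_k-e_k)\right).
\]
The functions $\psi,\psi',\psi''$ are bounded. So, by (\ref{rec})-(\ref{eta}), the following expansions hold in $L^2$ as $\Pi\to0$:
\[
\mu_k=\xi_k+e_k+O(\Pi),\qquad
\frac{g_{k+1}}{\Sigma_{k+1}}=\psi(\mu_k)+O(\Pi)=\psi(\xi_k)+\psi'(\xi_k)e_k+O(\Pi).
\]
In the same way, $\eta_k=(\xi_k-F\xi_{k-1})\psi(\xi_{k-1})+O(\Pi^{1/2})$ in $L^1$. Since $\Pi\eta_k-e_k=O(\Pi^{1/2})$ in $L^2$ and $e_k$ is independent of $\xi_k$,
\[
b=F\Pi\,E\left(\psi(\xi_k)\eta_k-\psi'(\xi_k)\right)+O(\Pi^{3/2})=F\Pi S(\psi)+O(\Pi^{3/2}),
\]
which is negative for small $\Pi$.
\end{proof}

If the predictions of the filter were the true conditional means, $g_k\eta_k$ would be a martingale difference and $b$ would be zero. The weight has a simple meaning: if $w^2$ is added to the state, $(1-F)g_k\eta_k$ is the correction made to its estimate at the $k$th observation. The filter thus assigns to $w^2$ the drift $(1-F)b/\delta$.

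From now on, $\delta$ is the one of Lemma \ref{L1}. The variance $\Pi$ is fixed small enough for that lemma and for inequality (\ref{drift}) below. Both depend only on $q$.

\subsection{Effect on a slow hidden component}

Add to (\ref{X1}) the unobserved component
\begin{equation}
dx_2=-\gamma x_2dt+\gamma(L\,dw^2+dw^3),\qquad x_2(0)=0,\qquad L=\frac{\delta}{(1-F)b}.\label{OU}
\end{equation}
The filter of $x_1$ is still given by (\ref{rec}).

\begin{lemma}\label{L2}
For every $N\ge1$ there is $\gamma\in(0,1/N]$ such that the model (\ref{X1}), (\ref{OU}) and its LMV filter satisfy
\[
\sup_tE\,x_2(t)^2\le N^{-2},\qquad\sup_tV_{22}(t)\le N^{-2},\qquad\|y_2-1\|\le N^{-1}.
\]
\end{lemma}

\begin{proof}
Both $Ex_2^2$ and, between observations, $V_{22}$ solve $\dot V=-2\gamma V+\gamma^2(L^2+1)$. The updates do not increase $V_{22}$. Hence both are at most $\gamma(L^2+1)/2$.

Put $\lambda=e^{-\gamma\delta}$. Between observations $\dot V_{12}=-(1+\gamma)V_{12}+\gamma L$, and the $k$th update multiplies $V_{12}$ by $\Pi/\Sigma_k$. Therefore $V_{12,k}^-=(1-\lambda)g_k^\gamma/b$, where
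\[
g_1^\gamma=c_\gamma,\qquad g_{k+1}^\gamma=c_\gamma+\lambda\alpha_kg_k^\gamma,\qquad c_\gamma=\frac{bL\gamma(1-\lambda F)}{(1+\gamma)(1-\lambda)}=1+O(\gamma).
\]
Comparison with (\ref{weights}) gives $\sup_k|g_k^\gamma-g_k|\le K\gamma$. The update $y_{2,k}=\lambda y_{2,k-1}+V_{12,k}^-\eta_k$ then reads
\[
y_{2,k}-1=\lambda(y_{2,k-1}-1)+(1-\lambda)(f_k+\tilde f_k),
\]
where $f_k=\bar g_k\bar\eta_k/b-1$ is stationary, ergodic and centered, and $\|\tilde f\|\le K\gamma$. The sequence $f_k^\lambda=(1-\lambda)\sum_{j\ge0}\lambda^jf_{k-j}$ solves the same recursion without $\tilde f$. By (A) and the ergodic theorem,
\[
\|y_2-1\|\le K\gamma+\left(E(f_0^\lambda)^2\right)^{1/2}.
\]
The last term tends to zero as $\lambda\to1$, by the mean ergodic theorem for Abel means.
\end{proof}

Thus the component stays near $0$, while the filter places it near $1$ and reports a negligible variance.

\section{Growth of the exact LMV filter}

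\subsection{Divergence in dimension two}

\textbf{Example 1.} The model (\ref{X1}) with the unobserved component
\begin{equation}
dx_2=-\gamma x_2dt-\sigma x_2dw^2+dw^3,\qquad x_2(0)=1,\qquad\gamma=q\sigma^2\le1.\label{GBM}
\end{equation}
It is $q$-stable because $(q-1)\sigma^2/2<\gamma$. The damping is of order $\sigma^2$, whereas the false drift of $w^2$ acts at order $\sigma$.

\begin{theorem}\label{T1}
For every sufficiently small $\sigma>0$, there is a constant $\lambda_0>0$ such that the LMV filter of Example 1, computed with the true coefficients and initial state, satisfies
\[
\liminf_{k\to\infty}\frac1k\ln|y_{2,k}|>\lambda_0\qquad\text{w.p.1.}
\]
\end{theorem}

\begin{proof}
Constants $K$ do not depend on $\sigma$. Between observations, $\dot y_2=-\gamma y_2$ and $\dot V_{12}=-(1+\gamma)V_{12}-\sigma y_2$. Put $\epsilon=\sigma(1-F)$ and write
\[
y_{2,k}^-=e^{-\gamma\delta k}u_k,\qquad V_{12,k}^-=-\epsilon e^{-\gamma\delta k}p_k.
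\]
Then $u_1=p_1=1$, $y_{2,k}=e^{-\gamma\delta k}u_{k+1}$ and
\[
u_{k+1}=u_k-\epsilon\eta_kp_k,\qquad p_{k+1}=u_{k+1}+\alpha_kp_k.
\]
In terms of the $\cF_{k-1}$-measurable ratio $\rho_k=p_k/u_k$,
\begin{equation}
u_{k+1}=X_ku_k,\qquad X_k=1-\epsilon\rho_k\eta_k,\qquad\rho_{k+1}=1+\alpha_k\rho_k/X_k.\label{ratio}
\end{equation}
Since $z_k$ has a conditional density, $X_k\ne0$ w.p.1. It will be proved that
\begin{equation}
\liminf_n\frac1n\sum_{k\le n}\ln|X_k|\ge\epsilon|b|-K\epsilon^2.\label{goal}
\end{equation}
This suffices, because $\epsilon|b|-K\epsilon^2-q\sigma^2\delta>0$ for small $\sigma$. The main task is to control the rare steps at which $X_k$ is near zero.

\emph{Small values of $X_k$.} If $\rho_k\neq0$, let $\tau_k=F\mu_{k-1}+\Sigma_k/(\epsilon\rho_k)$, so that $1/X_k=1+\nu_k/(\tau_k-z_k)$. Otherwise let $\tau_k=0$. Put $H_k=1+\Pi^{1/2}/|z_k-\tau_k|$. Fact (C), applied given $\cF_{k-1}$ and $\xi_k$, bounds the conditional moments of $\ln H_k$, and (B) then gives $\|\ln H\|\le K$. In both cases,
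\begin{equation}
\ln|X_k|\ge-R_k,\qquad R_k=\ln(1+\Pi^{-1/2}|\nu_k|H_k),\qquad\|R\|\le K.\label{R}
\end{equation}
Moreover, by (\ref{eta}),
\[
\frac{\alpha_k}{|X_k|}\le\alpha_k+\frac{F\Pi|\eta_k|}{|z_k-\tau_k|}\le\frac{D_k}2,\qquad D_k=K_0\Pi^{1/2}(1+|z_k|)H_k,
\]
with $K_0$ independent of $\Pi$ and $\sigma$. Hence, by (\ref{ratio}),
\begin{equation}
|\rho_{k+1}|>2\quad\text{implies}\quad|\rho_{k+1}|\le D_k|\rho_k|.\label{contr}
\end{equation}
Let $T_k=\ln D_k+\xi_k^2-\xi_{k-1}^2$. One has $\ln(1+|z_k|)\le1+\xi_k^2+|e_k|$ and $E(\xi_k^2|\cF_{k-1})=G\xi_{k-1}^2+v_1\xi_{k-1}+v_0$, with $G\le1/4$. So, with $K_1$ independent of $\Pi$ and $\sigma$,
\begin{equation}
E(T_k|\cF_{k-1})\le\tfrac12\ln\Pi+K_1\le-1.\label{drift}
\end{equation}
The last inequality is the announced condition on $\Pi$.

\emph{Frequency of exceptional steps.} Define
\[
\mathcal B=\{k:\epsilon|\eta_k|>1/4\},\qquad\mathcal O=\{k:|\rho_k|>2\},\qquad\mathcal E=\mathcal B\cup\mathcal O.
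\]
By (\ref{eta}) and the convergence of the averages of $z_k^8$, $\|1_{\mathcal B}\|\le K\epsilon^4$. If $k\notin\mathcal E$, then $|X_k-1|\le1/2$ and so $|\rho_{k+1}|\le2$. Since $\rho_1=1$, each maximal run $j+1,\ldots,l$ of consecutive elements of $\mathcal O_n=\mathcal O\cap[1,n]$ is thus preceded by an index $j\in\mathcal B\setminus\mathcal O$. By (\ref{contr}), $2<|\rho_l|\le2D_j\cdots D_{l-1}$. As $D_l\ge K_0\Pi^{1/2}$,
\[
\sum_{k=j+1}^lT_k\ge\ln D_l-\ln D_j-\xi_j^2\ge-K-|\ln D_j|-\xi_j^2.
\]
On the other hand, the event $\{k\in\mathcal O\}$ belongs to $\cF_{k-1}$, so (B) and (\ref{drift}) give $\sum_{k\in\mathcal O_n}T_k\le-\#\mathcal O_n+o(n)$. Summing over the runs,
\[
\#\mathcal O_n\le\sum_{j\in\mathcal B,\ j\le n}(K+|\ln D_j|+\xi_j^2)+o(n).
\]
The Cauchy-Schwarz inequality yields $\|1_{\mathcal O}\|^2\le K\|1_{\mathcal B}\|$, and therefore
\begin{equation}
\|1_{\mathcal E}\|\le K\epsilon^2.\label{dens}
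\end{equation}

\emph{Ordinary steps.} Let $d_k=|\rho_k-g_k|$ for $k\notin\mathcal O$, and $d_k=0$ otherwise. Then $d_k\le4$. For $k\notin\mathcal E$, $|1/X_k-1|\le4\epsilon|\eta_k|$. Comparing (\ref{ratio}) with (\ref{weights}), it follows that for all $k$
\[
d_{k+1}\le d_k/4+2\epsilon|\eta_k|+4\cdot1_{\mathcal E}(k).
\]
By (A) and (\ref{dens}), $\|d\|\le K\epsilon$. Finally, use $\ln(1+t)\ge t-t^2$, valid for $|t|\le1/2$, outside $\mathcal E$, and (\ref{R}) on $\mathcal E$. This gives, for all $k$,
\[
\ln|X_k|\ge-\epsilon g_k\eta_k-\epsilon d_k|\eta_k|-4\epsilon^2\eta_k^2-1_{\mathcal E}(k)(R_k+2\epsilon|\eta_k|).
\]
By Lemma \ref{L1}, the average of the first term tends to $\epsilon|b|$. By Cauchy-Schwarz, the other terms have averages of modulus at most $K\epsilon^2$ in the limit. This proves (\ref{goal}).
\end{proof}

The true conditional mean of $x_2$ is bounded in $L^q$, and so is the estimate that ignores the data. The divergence is produced by the updates (\ref{upd}). Note also that $\mb A$ is a stable diagonal matrix, so the model is detectable. Detectability, which suffices under additive noise, does not keep the filter bounded under multiplicative noise.

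\subsection{Maximum rate of divergence}

The exponent obtained in Theorem \ref{T1} is small. The next two theorems determine how large it can be. The first uses the quadratic form of the inverse variance, a classical tool for the Kalman filter (see, e.g., Jazwinski 1970).

\begin{theorem}\label{T2}
The LMV filter of any $2$-stable model (\ref{SS1})-(\ref{SS2}) satisfies
\[
\limsup_{k\to\infty}\frac1k\ln|\mb y_k|\le\frac12\ln(1+r+\kappa)\qquad\text{w.p.1.}
\]
If $\mb C$ has rank $d$, then $|\mb y_k|=O(\sqrt k)$ w.p.1.
\end{theorem}

\begin{proof}
Write $|\mb u|^2_{\mb V}=\mb u\T\mb V^{-1}\mb u$ and $n_k=|\boldsymbol\nu_k|^2_{\mb\Sigma_k}$. Since the diffusion matrix is positive definite, so is $\mb V_k^-$, and $\mb V_k^{-1}=(\mb V_k^-)^{-1}+\mb C\T\mb\Pi^{-1}\mb C$. Completing the square gives, for every $\mb u$,
\[
|\mb y_k-\mb u|^2_{\mb V_k}+n_k=|\mb y_k^--\mb u|^2_{\mb V_k^-}+|\mb z_k-\mb{Cu}|^2_{\mb\Pi}.
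\]
Take $\mb u=\mb m_k=E\mb x(k\delta)$. By (\ref{pred}), $\mb y_1^-=\mb m_1$,
\[
\mb y_{k+1}^--\mb m_{k+1}=e^{\mb A\delta}(\mb y_k-\mb m_k)\qquad\text{and}\qquad\mb V_{k+1}^-\ge e^{\mb A\delta}\mb V_k(e^{\mb A\delta})\T.
\]
So the prediction step does not increase $|\mb y-\mb m|_{\mb V}$, and summation gives
\begin{equation}
|\mb y_k-\mb m_k|^2_{\mb V_k}+\sum_{j\le k}n_j\le\sum_{j\le k}|\mb z_j-\mb{Cm}_j|^2_{\mb\Pi}=(r+\kappa)k+o(k).\label{energy}
\end{equation}
The second assertion follows, because $\mb V_k^{-1}\ge\mb C\T\mb\Pi^{-1}\mb C$ and $\mb m_k$ is bounded.

For the first one, let $\mb P=\mb V+\mb{yy}\T$. By Cauchy-Schwarz,
\[
(\mb u\T\mb y_k)^2\le(1+n_k)\left((\mb u\T\mb y_k^-)^2+\mb u\T\mb K_k\mb\Sigma_k\mb K_k\T\mb u\right).
\]
Since $\mb V_k^-=\mb V_k+\mb K_k\mb\Sigma_k\mb K_k\T$, this implies $\mb P_k\le(1+n_k)\mb P_k^-$. The positive definite matrix $\mb H=\int_0^\infty E(\mb\Phi\T\mb\Phi)dt$ solves $\mb A\T\mb H+\mb{HA}+\sum_i\mb B_i\T\mb{HB}_i=-\mb I$. Thus, between observations,
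\[
\frac d{dt}\tr(\mb{HP})\le-\tr\mb P+K(1+|\mb y|),
\]
which is bounded above because $|\mb y|^2\le\tr\mb P$. By induction and the inequality of the arithmetic and geometric means,
\[
|\mb y_k|^2\le Kk\prod_{j\le k}(1+n_j)\le Kk\Big(1+\frac1k\sum_{j\le k}n_j\Big)^k.
\]
Now apply (\ref{energy}).
\end{proof}

If $d=1$, then either $\mb C$ has rank $d$, or $\mb C=\mb 0$ and $\mb y_k=\mb m_k$. If the noise is additive, $\mb y_k$ is the true conditional mean, which is bounded in $L^2$ and hence $o(k)$ w.p.1. Exponential divergence therefore requires partial observation, multiplicative noise and $d\ge2$.

\medskip
\noindent\textbf{Example 2.} For $N\ge4$, take (\ref{X1}) and (\ref{OU}) with the $\gamma$ of Lemma \ref{L2}, together with
\begin{align*}
dx_3&=-x_3dt+N(1-x_2)dw^4+dw^5,&x_3(0)&=0,\\
d\zeta&=-\zeta dt+\mathrm i\zeta dw^5+dw^6+\mathrm i\,dw^7,&\zeta(0)&=1,
\end{align*}
where $\zeta=x_4+\mathrm ix_5$. The second output is $z_k'=x_3(k\delta)+e_k'$, with $e_k'$ of unit variance and independent of $e_k$.

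In the homogeneous equation, $x_2$ and $|\zeta|$ decay deterministically, the latter as $e^{-t/2}$, and $x_3$ is Gaussian with exponentially decaying mean and variance. The coefficients of $w^2,w^3,w^5,w^6,w^7$ form an invertible triangular matrix. So the model is $q$-stable, with
\[
\kappa=m_2/\Pi+\tfrac12\left(1+N^2+N^2E\bar x_2^2\right)=N^2/2+O(1).
\]

\begin{theorem}\label{T3}
There is a constant $K$, depending only on $q$, such that for every $N\geq4$ the LMV filter of Example 2 satisfies
\[
\liminf_{k\to\infty}\frac1k\ln|\mb y_k|\ge\frac12\ln\kappa-K\qquad\text{w.p.1.}
\]
\end{theorem}

\begin{proof}
Constants do not depend on $N$. The filter splits into the groups $(x_1,x_2)$ and $(x_3,\zeta)$, so Lemma \ref{L2} applies to the first one. Let $\nu_k'$ and $\Sigma_k'$ be the innovation and its variance for the second output, and $\eta_k'=\nu_k'/\Sigma_k'$. On the $k$th sampling interval,
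\[
\dot V_{33}=-2V_{33}+1+N^2\left(V_{22}+(1-y_2)^2\right),\qquad|1-y_2|\le|1-y_{2,k-1}|+\gamma\delta,
\]
and $V_{33}\le1$ at its beginning. Hence $\Sigma_k'\le K(1+N^2(1-y_{2,k-1})^2)$, and Lemma \ref{L2} gives
\begin{equation}
\limsup_n\frac1n\sum_{k\le n}\ln\Sigma_k'\le K.\label{small}
\end{equation}

The actual variance of $z_k'$ is much larger. Let $\mathcal G_k$ be generated by $\cF_k$ and the whole paths of $w^2,w^3$. Given $\mathcal G_{k-1}$, $z_k'$ is Gaussian with variance
\[
\varsigma_k^2\ge1+N^2F^2\int_{(k-1)\delta}^{k\delta}(1-x_2)^2dt.
\]
By the ergodic theorem for the Ornstein-Uhlenbeck process $x_2$, the intervals on which $\int x_2^2dt>\delta/4$ have upper density at most $4/N^2$. On the others $\varsigma_k^2\ge N^2F^2\delta/4$, because $(1-x)^2\ge1/2-x^2$. Since always $\varsigma_k\ge1$,
\begin{equation}
\liminf_n\frac1n\sum_{k\le n}\ln\varsigma_k\ge\ln N-K.\label{large}
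\end{equation}

Now put $Y=y_4+\mathrm iy_5$ and $Q=V_{34}+\mathrm iV_{35}$. Between observations, $\dot Y=-Y$ and $\dot Q=-2Q+\mathrm iY$. Write $Y_k^-=F^ku_k$ and $Q_k^-=\mathrm i(1-F)F^ku_k\rho_k$. As in (\ref{ratio}), $u_1=\rho_1=1$, $Y_k=F^ku_{k+1}$ and $u_{k+1}=X_ku_k$, where
\[
X_k=\rho_k\left(\rho_k^{-1}+\mathrm i(1-F)\eta_k'\right),\qquad\rho_{k+1}=1+\frac{F/\Sigma_k'}{\rho_k^{-1}+\mathrm i(1-F)\eta_k'}.
\]
Inversion preserves the open right half plane. By induction, $\operatorname{Re}\rho_k\ge1$ and $X_k\ne0$. Consequently,
\[
|X_k|\ge\left|\operatorname{Im}\rho_k^{-1}+(1-F)\eta_k'\right|=(1-F)\frac{|z_k'-\tau_k|}{\Sigma_k'}
\]
for an $\cF_{k-1}$-measurable $\tau_k$, and so
\[
\ln|X_k|\ge\ln(1-F)+\ln\varsigma_k-\ln\Sigma_k'-\ln\left(1+\varsigma_k/|z_k'-\tau_k|\right).
\]
By (B) and (C), the averages of the last logarithm are eventually bounded by an absolute constant. With (\ref{small}) and (\ref{large}), this gives $\liminf k^{-1}\ln|Y_k|\ge\ln N-K$. The result follows from $\kappa\le KN^2$.
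\end{proof}

Together, Theorems \ref{T2} and \ref{T3} show that, among $q$-stable models with two outputs and signal-to-noise ratio at most $\kappa$, the worst growth factor per observation is of exact order $\sqrt\kappa$ as $\kappa\to\infty$.

\section{Asymptotic bias of the innovation estimator}

\textbf{Example 3.} Let $\mathcal D$ be a compact interval and $\theta_*$ any of its points. Take (\ref{X1}), a component $x_2$ specified below, and
\begin{equation}
dx_3=(\theta-x_3)dt+N(\theta-\theta_*)x_2dw^4+dw^5,\qquad x_3(0)=0,\label{X3}
\end{equation}
with $\theta\in\mathcal D$ and the second output $z_k'$ defined as in Example 2. Two versions are considered:
\begin{itemize}
\item[(a)] $N=1$, and $x_2$ is given by (\ref{GBM}) with $\sigma$ as in Theorem \ref{T1};
\item[(b)] $N\ge4$, and $x_2$ is given by (\ref{OU}) with $\gamma$ as in Lemma \ref{L2}.
\end{itemize}
In the homogeneous equation, the Burkholder-Davis-Gundy inequality transfers the exponential decay in $L^q$ from $x_2$ to $x_3$. Hence both versions are $q$-stable for every $\theta$.

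The estimation problem is an easy one. If $\theta_0$ is the true value, then $Ex_3(t)=\theta_0(1-e^{-t})$ and $\operatorname{Cov}(x_3(t),x_3(t+u))=e^{-u}\operatorname{Var}x_3(t)$ for $u\geq0$. So the parameter is identifiable, and the sample mean of the $z_k'$ estimates it with mean square error $O(1/M)$.

\begin{theorem}\label{T4}
Let $\widehat\theta_M$ be the innovation estimator for Example 3 or, equivalently, the order-$\beta$ LL innovation estimator with any stepsize. For every true value $\theta_0\in\mathcal D$, the following holds.

In version (a), w.p.1 and for all large $M$,
\[
|\widehat\theta_M-\theta_*|\le Ke^{-\lambda_0M/2}.
\]

In version (b), the filter satisfies $\sup_kE(|\mb y_k|^2+\tr\mb V_k)<\infty$ for every $\theta\in\mathcal D$, and
\[
\limsup_{M\to\infty}|\widehat\theta_M-\theta_*|\le K/N\qquad\text{w.p.1,}
\]
where $K$ depends only on $q$ and $\mathcal D$.
\end{theorem}

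\begin{proof}
The filter splits into the groups $(x_1,x_2)$ and $x_3$, and its first part does not involve $\theta$. Up to a term free of $\theta$,
\[
U_M(\theta)=\sum_{k<M}\left(\ln\Sigma_k'(\theta)+\nu_k'(\theta)^2/\Sigma_k'(\theta)\right).
\]
The value $y_{3,k}$ is a convex combination of $y_{3,k}^-$ and $z_k'$, so
\begin{equation}
|y_{3,k+1}^-|\le|\theta|+F|y_{3,k}^-|+F|z_k'|.\label{y3}
\end{equation}
In addition,
\[
\|z'\|^2=1+\theta_0^2+\tfrac12\left(1+N^2(\theta_0-\theta_*)^2E\bar x_2^2\right)\le K,
\]
where, in version (b), $K$ is independent of $N$ by Lemma \ref{L2}. By (A), $\|\nu'(\theta_*)\|\le K$. Moreover, $1\le\Sigma_k'(\theta_*)\le3/2$. Since $U_M(\widehat\theta_M)\le U_M(\theta_*)$, there is a constant $K_2$ such that, w.p.1 and for all large $M$,
\begin{equation}
\sum_{k<M}\ln\Sigma_k'(\widehat\theta_M)\le K_2M.\label{budget}
\end{equation}

For any $\theta$, equation (\ref{pred}) gives $\dot V_{33}\ge-2V_{33}+N^2(\theta-\theta_*)^2y_2^2$. As $\dot y_2=-\gamma y_2$ with $\gamma\le1$,
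\[
\Sigma_k'(\theta)\ge1+\delta F^2N^2(\theta-\theta_*)^2y_{2,k-1}^2.
\]
All the terms of (\ref{budget}) are thus nonnegative. If $|y_{2,k-1}|\ge J$ for at least $M/3$ indices $k<M$, it follows that
\[
|\widehat\theta_M-\theta_*|\le\frac{e^{3K_2/2}}{\sqrt\delta\,FNJ}.
\]
In version (a), Theorem \ref{T1} allows $J=e^{\lambda_0M/2}$ for large $M$. In version (b), the indices with $|y_{2,k}|<1/2$ have upper density at most $4/N^2\le1/4$ by Lemma \ref{L2}, which allows $J=1/2$.

It remains to bound the filter in version (b). The diagonal entries of $\mb V_k$ are at most $1$. By (\ref{rec}), (\ref{eta}), the recursion for $y_{2,k}$ in Lemma \ref{L2}, and (\ref{y3}), each component of $\mb y_k$ is bounded by a sum of the variables $1+|z_j|+|z_j'|$, $j\le k$, with nonrandom weights that decay geometrically in $k-j$. These variables are bounded in $L^2$.
\end{proof}

In version (a), bounded convergence shows that the bias tends to $\theta_*-\theta_0$. When $\theta_*$ and $\theta_0$ are the two ends of $\mathcal D$, its modulus is the length of $\mathcal D$, which no estimator with values in $\mathcal D$ can exceed. Version (b) shows that requiring a filter bounded in mean square does not lower the supremum of the bias.

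It follows that identifiability and ergodicity do not give the conclusion of Theorem 7 in Jimenez (2012a) for the estimators computed with the LMV or the LL filters. The step that fails is Lemma 6 of that paper, where the predictions of the LMV filter are taken to be the conditional moments of the state given the data. By Lemma \ref{L1}, they are not, even for the scalar model (\ref{X1}). The convergence as $h\to0$ for a fixed sample is not affected, and no claim is made here about an estimator built from the true conditional moments.

\section{Conclusions}

The limits of the order-$\beta$ innovation method were studied on stable linear equations, where the LMV filter is computed without error. It was proved that: 1) this filter can diverge exponentially with probability one, already in dimension two; 2) with two outputs, its worst growth exponent is half the logarithm of a large signal-to-noise ratio, up to an additive constant; and 3) the innovation estimator can have the largest asymptotic bias that the parameter set allows. Consequently, over this class, no choice of the order or stepsize of the LL filter improves the trivial bound on the bias.

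The examples were built for this purpose, and they do not indicate the size of the bias in typical applications. Their moments are stable up to any prescribed order, but not for all orders at once. They do show that a general guarantee needs further assumptions on the model or a different update. For linear equations, one such update is the orthogonal projection with nonrandom gain, whose mean square error never exceeds the variance of the state. Quasi-likelihood estimation with that predictor is studied in Schlemm \& Stelzer (2012) and Kallsen \& Richert (2025).

\section{References}

\textbf{Bougerol P.} (1993) Kalman filtering with random coefficients and contractions. SIAM J. Control Optim., 31, 942-959.

\textbf{Chen R.R. and Scott L.} (2003) Multi-factor Cox-Ingersoll-Ross models of the term structure: estimates and tests from a Kalman filter model. J. Real Estate Finance Econ., 27, 143-172.

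\textbf{de Jong F.} (2000) Time series and cross-section information in affine term-structure models. J. Bus. Econ. Statist., 18, 300-314.

\textbf{Duan J.C. and Simonato J.G.} (1999) Estimating and testing exponential-affine term structure models by Kalman filter. Rev. Quant. Finance Account., 13, 111-135.

\textbf{Gottwald G.A. and Majda A.J.} (2013) A mechanism for catastrophic filter divergence in data assimilation for sparse observation networks. Nonlin. Processes Geophys., 20, 705-712.

\textbf{Hoffmann F., Park S. and Stuart A.M.} (2026) Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting. arXiv:2606.07729.

\textbf{Jazwinski A.H.} (1970) Stochastic Processes and Filtering Theory. Academic Press.

\textbf{Jimenez J.C.} (2012a) Approximate continuous-discrete filters for the estimation of diffusion processes from partial and noisy observations. arXiv:1212.3721.

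\textbf{Jimenez J.C.} (2012b) Approximate linear minimum variance filters for continuous-discrete state space models: convergence and practical algorithms. arXiv:1207.6023.

\textbf{Jimenez J.C. and Ozaki T.} (2002) Linear estimation of continuous-discrete linear state space models with multiplicative noise. Systems \& Control Letters, 47, 91-101.

\textbf{Jimenez J.C. and Ozaki T.} (2006) An approximate innovation method for the estimation of diffusion processes from discrete data. J. Time Series Analysis, 27, 77-97.

\textbf{Kallsen J. and Richert I.} (2025) Parameter estimation for partially observed affine and polynomial processes. Preprint.

\textbf{Karvonen T., Bonnabel S., Moulines E. and S\"arkk\"a S.} (2020) On stability of a class of filters for non-linear stochastic systems. arXiv:1809.05667.

\textbf{Kelly D., Majda A.J. and Tong X.T.} (2015) Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. Proc. Natl. Acad. Sci. USA, 112, 10589-10594.

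\textbf{Ljung L.} (1979) Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems. IEEE Trans. Automat. Control, 24, 36-50.

\textbf{Ozaki T.} (1994) The local linearization filter with application to nonlinear system identification. In Bozdogan H. (ed.) Proceedings of the First US/Japan Conference on the Frontiers of Statistical Modeling, 217-240. Kluwer.

\textbf{Schlemm E. and Stelzer R.} (2012) Quasi maximum likelihood estimation for strongly mixing state space models and multivariate L\'evy-driven CARMA processes. arXiv:1210.7447.

\textbf{Stein C.M.} (1981) Estimation of the mean of a multivariate normal distribution. Ann. Statist., 9, 1135-1151.

\textbf{Tong X.T., Majda A.J. and Kelly D.} (2016) Nonlinear stability and ergodicity of ensemble based Kalman filters. Nonlinearity, 29, 657-691.

\end{document}
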